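# The Square Law for Ant System: Optimal Evaporation Control on OneMax-Type Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** The runtime of Ant System has been predicted from that of its deterministic limit for small evaporation rates, the ACDP. We ask what the time $T$ needed by the ACDP says about the best runtime that Ant System itself can attain. The answer is $(1/4+o(1))\,T^2$ function evaluations. It is proved for the chain construction graph, for linear functions of $m$ bits with weights of bounded ratio and a positive, polynomially bounded offset, and for a target relative fitness $1-\epsilon$ with $\epsilon\to0$ and $\epsilon=\Omega(1/m)$. The value is attained by a single ant whose evaporation rate *increases*: after a warm-up phase, it equals the inverse square root of the remaining budget. No choice of evaporation rates and numbers of ants does asymptotically better, even if it depends on the entire history of the run. Under the standard initialization, constant parameters are slower by a factor between two and four. For OneMax with offset $c$, the optimal runtime is $(1/4+o(1))(m+c)^2\log^2m$, whereas the ACDP had suggested $O(m\log m)$ for constant $c$.

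## 1 Introduction

Ant System (AS), due to Dorigo, Maniezzo and Colorni [4], reinforces every constructed solution in proportion to its fitness. Since poor solutions are reinforced as well, fitness-level arguments do not apply to it. Gutjahr [8, 9] therefore studied the differential equation that AS follows when the evaporation rate $\rho$ tends to zero, the *Associated Continuous Deterministic Process* (ACDP). On OneMax, the ACDP reaches relative fitness $1-\epsilon$ at a time $T=\Theta(m\log(1/\epsilon))$, which corresponds to $T/\rho$ iterations. It is pointed out in [9] that a small $\rho$ makes this prediction accurate but the algorithm slow. The trade-off is left unquantified, and it is argued informally that $\rho$ may be kept independent of $m$.

Later work has shown that random fluctuations, or *genetic drift*, restrict the choice of $\rho$. For iteration-best ant algorithms with pheromone bounds, the runtime $O(m\log m)$ on OneMax is obtained with $\rho$ of order $1/(\sqrt m\log m)$, and larger rates cannot improve on it (Neumann, Sudholt and Witt [12], Sudholt and Witt [15]). Doerr and Zheng [3] determined the time scale, of order $\rho^{-2}$ for one reinforced sample per iteration, on which a neutral bit drifts to a boundary. For a fitness-proportional variant of the MAX-MIN Ant System, Feldmann and Kötzing [5] and Friedrich, Kötzing, Krejca and Sutton [6] proved upper runtime bounds for sufficiently small $\rho$; the second paper treats linear functions, also under noise. Time-dependent evaporation rates have been studied in decreasing form, with the aim of securing convergence (Gutjahr [7], Manthey et al. [11]).

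The closest precursor of our question comes from population genetics. In the tradition of Robertson's theory of selection limits [14], Barton and Paixão [1] optimize a schedule of population sizes under a total budget. Within the infinitesimal model, they find a response to selection proportional to the square root of the budget. Together with [3], this makes a quadratic relation between the ACDP and AS plausible. We are not aware of a result that establishes such a relation, gives its constant, or bounds the runtime of AS from below under adaptive parameter control.

The present article does these three things for linear functions with weights of bounded ratio. The exponential test functions in our upper bound are classical in the study of absorption probabilities (Kimura [10], Norman [13]). The lower bound rests on a moving barrier, which measures how many function evaluations are needed to keep bits from travelling against the direction of selection.

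Sections 2 and 3 describe the algorithm and the test problems. Section 4 presents the optimal schedule, section 5 the lower bounds, and section 6 some open questions. The proofs are collected in the Appendix.

## 2 Ant System with Parameter Control

We use the chain construction graph of [8, 9]. Each bit $i=1,\dots,m$ has two arcs with pheromone values $\tau_i^{(0)}$ and $\tau_i^{(1)}$, all initially equal to some $\tau(0)>0$. An ant chooses the bits independently, with probabilities proportional to these values. In iteration $n=0,1,\dots$, a number $S_n$ of ants independently construct solutions $X^{(1)},\dots,X^{(S_n)}$, and then

$$\tau_i^{(k)}(n+1)=(1-\rho_n)\,\tau_i^{(k)}(n)+\frac{\rho_n}{S_n}\sum_{s=1}^{S_n}I(X^{(s)}_i=k)\,f(X^{(s)}). \tag{1}$$

Here $I$ is the indicator function. There are no pheromone bounds.

**Definition 2.1.** A *control* is a rule that selects $\tau(0)$ and, at the beginning of each iteration $n$, the values $\rho_n\in(0,1]$ and $S_n\ge1$. It may use the function $f$, all previous iterations, and independent randomness.

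The sum $z_n=\tau_i^{(0)}(n)+\tau_i^{(1)}(n)$ does not depend on $i$. The ACDP is the solution of

$$\dot\tau_i^{(k)}=E\big(I(X_i=k)f(X)\big)-\tau_i^{(k)}, \tag{2}$$

where $X$ is constructed from the current pheromone vector.

## 3 Test Problems

For a fixed $x^*\in\{0,1\}^m$, let

$$f(x)=F-\sum_{i=1}^m w_i\,I(x_i\ne x_i^*),\qquad W=\sum_{i=1}^mw_i,\qquad F=W+c. \tag{3}$$

The test problems of [9] are the case $w_i=1$. The *relative fitness* of $x$ is $1-(F-f(x))/W$.

All results concern $m\to\infty$ under the following **standing assumptions**, in which $\omega>0$ is a constant:

$$\omega\le w_i\le1,\qquad 0<c\le m^{O(1)},\qquad \epsilon\to0,\qquad \epsilon=\Omega(1/m). \tag{4}$$

We write $\Lambda=\log(1/\epsilon)$, with natural logarithms. "With high probability" (w.h.p.) means with probability tending to one.

**Definition 3.1.** The *runtime* $R$ is the number of function evaluations up to the first solution of relative fitness at least $1-\epsilon$. A pheromone vector is *$\epsilon$-good* if an ant using it has expected relative fitness at least $1-\epsilon$. By $T$ we denote the first time at which the ACDP, started from the standard value $\tau(0)=F/2$ of [9], is $\epsilon$-good.

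For $\epsilon=\omega/(2m)$, the runtime $R$ is the time needed to find $x^*$.

**Proposition 3.1.** Assume (4), and define $U$ by $\sum_i w_i/(1+e^{w_iU})=\epsilon W$. Then $\Lambda-o(1)\le U\le\Lambda/\omega$ and

$$FU-m\log2\le T\le FU.$$

In particular, $T=(1+o(1))FU$.

## 4 The Square-Root Schedule

### 4.1 The Algorithm

Given a budget of $N$ evaluations and a small constant $\delta>0$, we use one ant, $\tau(0)=F/2$, and

$$\rho_n=\begin{cases}1/(2\sqrt N), & 0\le n<\delta N,\\[2pt] 1/\sqrt{N-n}, & \delta N\le n<N.\end{cases} \tag{5}$$

These rates depend on the problem instance only through the choice of $N$.

### 4.2 Complexity Analysis

**Theorem 4.1.** Assume (4), fix $0<\delta\le1/100$, and let $S_n=1$, $\tau(0)=F/2$ and $N\le m^{O(1)}$. Suppose that either

(a) the rates are given by (5), and $N\ge(1+15\delta)\,T^2/4$, or

(b) $\rho_n=1/\sqrt N$ for all $n$, and $N\ge(1+15\delta)\,T^2$.

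Then w.h.p. $R\le N$, and the pheromone vector of iteration $\lfloor(1-\delta^2)N\rfloor$ is $\epsilon$-good.

**Remark 1.** The following heuristic, which is not used in the proofs, explains (5). On OneMax, about $me^{-t/F}$ bits are still sampled wrongly at ACDP time $t$. By Kimura's formula [10], each of them becomes fixed at its wrong value with probability about $e^{-2/(\rho F)}$. At most $me^{-T/F}$ such accidents can be afforded, so we need $1/\rho\ge(T-t)/2$. Hence the number of iterations is

$$\int_0^T\frac{dt}{\rho}=\frac{T^2}{4},$$

and the part that remains at time $t$ is $(T-t)^2/4=\rho^{-2}$. The rate may grow because fewer and fewer bits are at risk. The warm-up protects the bits while their probabilities are still close to $1/2$.

## 5 Lower Bounds

### 5.1 Arbitrary Controls

**Theorem 5.1.** Assume (4), fix $\kappa>0$, and let $N\le(1-\kappa)\,T^2/4$. Under every control, w.h.p. $R>N$, and no pheromone vector formed within the first $N$ evaluations is $\epsilon$-good.

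Theorems 4.1(a) and 5.1 together are the square law. Taking $w_i=1$ and $\epsilon=1/(2m)$ gives the following special case.

**Corollary 5.1.** Let $f$ be OneMax with offset $0<c\le m^{O(1)}$, and fix $\kappa>0$. Schedule (5), with a suitable $\delta$, w.h.p. finds the optimum within a budget of $\lceil\frac{1+\kappa}4(m+c)^2\log^2m\rceil$ evaluations. Under every control, the probability of finding it within $\frac{1-\kappa}4(m+c)^2\log^2m$ evaluations tends to zero.

**Remark 2.** The results of [9] on the ACDP are unaffected. The runtime $O(m\log m)$ predicted there for AS, however, is not attained by any choice of the parameters. It is also suggested in [9] that hitting a good solution may be faster than learning it in the pheromone values. Under (4), the optimal times for these two tasks agree to first order.

### 5.2 Constant Parameters

**Theorem 5.2.** Assume (4) and fix $\kappa>0$. Let $\tau(0)=F/2$, and let $\rho$ and $S$ be constant during the run; they may depend on the instance. Then the conclusions of Theorem 5.1 hold for

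$$N\le(1-\kappa)\Big(1-\frac W{2F}\Big)T^2.$$

By Theorem 4.1(b), the best constant parameters therefore need between $(1/2-o(1))T^2$ and $(1+o(1))T^2$ evaluations. If $c/m\to\infty$, they need $(1+o(1))T^2$, and schedule (5) saves a factor of four as $\delta\to0$.

## 6 Conclusions

On the problems (3)–(4), the ACDP determines the optimal runtime of AS to first order, through the formula $T^2/4$. Additional ants and feedback from the run bring no further first-order gain.

Three questions remain open. (1) Does the law extend to weights of unbounded ratio? (2) What is the exact constant for constant parameters when $c=O(m)$? (3) What replaces the law on other construction graphs, or when pheromone bounds allow a wrongly fixed bit to recover?

## APPENDIX

Let $q_i$ be the current probability of choosing bit $i$ wrongly, $v_i=q_i(1-q_i)$, and $\mu=F-\sum_iw_iq_i$ the expected fitness. Initially $\mu_0=F-W/2\ge F/2$. A prime denotes the value after the current iteration, and $\Delta_i=q_i'-q_i$. One-step expectations are conditional on the past, including the current $\rho$ and $S$.

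Throughout, $m$ is large. Constants $C$ and those in $O(\cdot)$ may depend on $\delta$ and on (4), except that the constants in $O(\delta)$ are absolute. Note that $F\ge\omega m$ and $\Lambda=O(\log m)$. By Hoeffding's inequality, every ant satisfies

$$\Pr\{|f(X)-\mu|>m^{2/3}\}\le2\exp(-2m^{1/3}). \tag{6}$$

**Proof of Proposition 3.1.** The bounds on $U$ follow from $1/(1+e^U)\le\epsilon\le1/(1+e^{\omega U})$. Given that bit $i$ is wrong, the expected fitness is $\mu-w_i(1-q_i)$. Thus (2) yields $\dot z=\mu-z$ and $\dot q_i=-w_iv_i/z$.

In the time scale $du=dt/z$, we get $q_i=1/(1+e^{w_iu})$. Hence $T=\int_0^Uz\,du$, and $F/2\le z\le F$. Finally,

$$0\le FU-T=\int_0^U(F-\mu)\,du+\log\frac{z(T)}{z(0)}\le\sum_i\int_0^\infty\frac{w_i\,du}{1+e^{w_iu}}=m\log2.\qquad\square$$

### A.1 The Upper Bound

**Proof of Theorem 4.1.** Put $A=1/(F\rho_0)$. By Proposition 3.1, $A\ge U/(1-6\delta)$ in both cases. Let

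$$n_0=\lceil\delta N\rceil,\qquad n_1=\lfloor(1-\delta^2)N\rfloor,\qquad t_n=F^{-1}\sum_{n_0\le k<n}\rho_k.$$

Up to iteration $n_1$, the rates are nondecreasing and of order $1/(FA)$, and $\sum\rho_n^2=O(1)$. Moreover,

$$\frac{n_0\rho_0}F\ge\frac{\delta A}4,\qquad t_{n_1}\ge(1-2\delta)A,\qquad t_n+\frac2{F\rho_n}\ge(1-2\delta)A\quad(n_0\le n\le n_1). \tag{7}$$

In case (b) this is immediate. In case (a) it follows from $A=2\sqrt N/F$ and $t_n=\frac2F(\sqrt{N-n_0}-\sqrt{N-n})+o(1)$.

*Step 1: the total pheromone.* Let $\gamma(x)=\rho x/((1-\rho)z+\rho x)$. The update moves $q_i$ towards the indicator of a wrong bit $i$ by the fraction $\gamma(f)$, where $f$ is the ant's fitness. Let $g$ be the fitness the ant would have with bit $i$ correct; it is independent of that bit. Then

$$E\Delta_i=-v_i\,E\big(\gamma(g)-\gamma(g-w_i)\big)\le0,\qquad E\Delta_i^2\le v_i\,E\gamma(g)^2. \tag{8}$$

Let $\zeta$ be the first $n$ such that $\mu_n<F/4$ or the ant of iteration $n-1$ had the deviation described in (6). Always $z_n\le F$. We claim that $z_n\ge\mu_n-6m^{2/3}$ for $n<\zeta$, $n\le n_1$. Indeed, this inequality implies $z_n\ge F/5$ and $\gamma(f)\le6\rho_n$, and it is preserved because

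$$\mu'-\mu=\gamma(f)(f-\mu),\qquad z'-\mu'=(1-\rho)(z-\mu)+(\rho-\gamma(f))(f-\mu).$$

Before $\zeta$, the increments of $\mu_n$ have nonnegative mean and second moment $O(\rho_n^2m)$. Kolmogorov's inequality and (6) give $\Pr\{\zeta\le n_1\}=O(m/F^2)+o(1)=o(1)$.

*Step 2: one bit.* Fix $i$ and drop the index. Before $\zeta$, the derivative of $\gamma$ on $[0,F]$ is $(1+o(1))\rho/z$, and $Eg^2\le F(\mu+1)\le(1+o(1))Fz$. So (8) gives

$$E\Delta=-(1+o(1))\frac{w\rho v}z,\qquad E\Delta^2\le(1+o(1))\frac{\rho^2Fv}z.$$

Set

$$\lambda_n=\frac{2(1-\delta)w}{F\rho_n},\qquad\theta_n=\frac{w\rho_n}F,\qquad h_n(q)=e^{\lambda_nq}-1.$$

Since $\lambda_n|\Delta|=O(1/F)$, a second-order expansion yields $Ee^{\lambda_n\Delta}\le1-\frac\delta2\lambda_n\theta_nv$. Thus, for $q\le1-\delta$,

$$Eh_n(q')\le h_n(q)-\tfrac{\delta^2}2\theta_n\lambda_nq\,e^{\lambda_nq},\qquad Eq'\le q-(1-o(1))\theta_nv. \tag{9}$$

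Call the bit *lost* at the first time $n\le\zeta$ at which $q>1-\delta$. Call it *active* at time $n$ if $n<\zeta$ and it has not been lost.

*Step 3: the warm-up.* By (9) and optional stopping, the bit is lost by time $n_0$ with probability at most

$$h_0(1/2)/h_0(1-\delta)\le e^{-(1-3\delta)wA}.$$

Put $y=\sqrt A$. For every $q\ge0$ we have $\lambda_0qe^{\lambda_0q}\ge y(h_0(q)-e^y)$. Therefore $\chi_n=E(h_0(q(n));\text{ active at }n)$ satisfies

$$\chi_{n+1}\le(1-\alpha)\chi_n+\alpha e^y\quad(n<n_0),\qquad\alpha=\delta^2\theta_0y/2.$$

By (7), $\alpha n_0=\Omega(A^{3/2})$, whereas $\chi_0=e^{O(A)}$. Hence $\chi_{n_0}\le2e^y$.

*Step 4: the main phase.* Let $H_n(q)=h_n(q)+e^{2y}q$. For an active bit,

$$EH_n(q')\le(1-(1-\delta)\theta_n)H_n(q).$$

This follows from (9) in three cases.

- If $\lambda_nq\le y$, then $q=o(1)$ and $h_n(q)\le\lambda_nqe^y=o(e^{2y}q)$. The contraction of the linear term suffices.
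- If $\lambda_nq>y$ and $q\le\delta/2$, both terms contract by the required factor.
- If $q>\delta/2$, the linear term is $o(h_n(q))$ and does not increase in expectation. The term $h_n$ contracts by the factor $1-\delta^2y\theta_n/2$, which suffices.

As $H_{n+1}\le H_n$, the process $e^{(1-\delta)wt_n}H_n(q(n))$, $n\ge n_0$, is a supermartingale when stopped at the end of activity. Its initial expectation over the active event is $e^{o(A)}$.

By (7), its value at a time of loss is at least $e^{(1-4\delta)wA}$. Its value at time $n_1$ is at least $e^{(1-4\delta)wA}q(n_1)$. Together with Step 3, this gives

$$E(q_i(n_1);\,\zeta>n_1)\le e^{-(1-5\delta)w_iA}\le e^{-\delta\omega A}e^{-w_iU}.$$

Since $\sum_iw_ie^{-w_iU}\le2\epsilon W$, we obtain $E(F-\mu_{n_1};\,\zeta>n_1)=o(\epsilon W)$. Markov's inequality, applied to $F-\mu_{n_1}$ and to the fitness deficit of the ant of iteration $n_1$, proves both assertions. $\square$

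### A.2 Auxiliary Results for the Lower Bounds

Fix $0<\delta\le\omega/100$ and a budget $N\le T^2=O(F^2\Lambda^2)$. We analyze a modified process, in which each fitness value entering (1) is clipped to the interval $[\mu_n-m^{2/3},\mu_n+m^{2/3}]$. By (6), w.h.p. none of the first $N$ values is changed.

Let $\nu$ be the first $n$ with $\mu_n<F/4$ or $S_0+\dots+S_n>N$. For $n<\nu$ put

$$b_n=\frac{\rho_n}{(1-\rho_n)z_n+\rho_n\mu_n}\le\frac1{\mu_n}\le\frac4F,\qquad a_n=\frac{b_n^2\mu_n^2}{S_n}.$$

Thus $b_n$ measures selection and $a_n$ measures noise. The *clock* $u_n=\sum_{k<n}b_k$ corresponds to the time scale $u$ of the ACDP.

For a set $B$ of bits, write $D_B=\sum_{i\in B}q_i$ and $V_B=\sum_{i\in B}v_i$. The subscript is omitted for the set of all bits. Finally, let $\eta=F^{-1/10}$.

**Lemma A.1.** In every iteration $n<\nu$, uniformly in the state and the parameters:

(i) $0\le-E\Delta_i\le(1+o(1))w_ibv_i$, and $bv_i\le-C\,E\Delta_i+av_i$.

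(ii) $E\Delta_i^2\ge av_i/2$.

(iii) $E\min(\Delta_i^2,\eta^4)\ge(1-o(1))\tilde av_i-Cb\eta^{5/2}v_i$, where $\tilde a=\min(a,\eta^5)$.

(iv) Let $\varphi_i$ be functions determined by the past, with Lipschitz constants $l_i=O(1)$. Then

$$\operatorname{Var}\sum_i\varphi_i(q_i')\le Ca\sum_il_i^2v_i+\frac{CaV}{F^2}\Big(1+\sum_il_iq_i\Big)^2.$$

**Proof.** Let $Y_{si}$ indicate that ant $s$ chooses bit $i$ wrongly, and let $f_s$ be its clipped fitness. Put $Z=(1-\rho)zS/\rho+\sum_sf_s$. For every outcome,

$$\Delta_i=\sum_s\gamma_s(Y_{si}-q_i),\qquad Z=(1+o(1))\frac Sb,\qquad\gamma_s=\frac{f_s}Z=(1+o(1))\frac{b\mu}S.$$

(i) We have $E\gamma_s(Y_{si}-q_i)=v_iE(\gamma_s|_{Y_{si}=1}-\gamma_s|_{Y_{si}=0})$. Setting $Y_{si}=1$ lowers $f_s$ by an amount in $[0,w_i]$, and $\partial\gamma_s/\partial f_s=(1-\gamma_s)/Z$. This proves the first assertion.

With probability at least $1/2$, neither value of $f_s$ is clipped, and the amount equals $w_i$. Hence $-E\Delta_i\ge\omega bv_i/8$ if $b\mu/S\le1/2$. Otherwise $a\ge1/4\ge b$.

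(ii) Flipping $Y_{sj}$ changes $f_s$ by some $e$ with $|e|\le1$. For $i\ne j$, it changes $q_i'$ by $e(Y_{si}-q_i')/(Z+e)$. It changes $q_j'$ by $(1+o(1))b\mu/S$ in the direction of the flip. Therefore $\operatorname{Cov}(\Delta_i,Y_{si})=(1+o(1))v_ib\mu/S$. Projection on the independent variables $Y_{1i},\dots,Y_{Si}$ gives $\operatorname{Var}\Delta_i\ge(1-o(1))av_i$.

(iii) Let $\gamma_s^\circ$ be $\gamma_s$ computed with $Y_{1i},\dots,Y_{Si}$ all set to zero, and let $\Delta^\circ=\sum_s\gamma_s^\circ(Y_{si}-q_i)$. Then $|\gamma_s-\gamma_s^\circ|\le Cb/S$, so $\|\Delta_i-\Delta^\circ\|_2\le Cb\sqrt{v_i}$.

Given the other bits, $\Delta^\circ$ is a sum of independent centered terms. Hence $E(\Delta^\circ)^2=(1+o(1))av_i$ and $E(\Delta^\circ)^4\le4a^2v_i$. Apply $\min(x,\eta^4)\ge x-x^2/\eta^4$ to $x=(\tilde a/a)(\Delta^\circ)^2$. This gives

$$E\min((\Delta^\circ)^2,\eta^4)\ge(1-o(1))\tilde av_i.$$

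The triangle inequality in $L^2$, applied to $\min(|\cdot|,\eta^2)$, now yields (iii).

(iv) For a function $\Psi$ of independent bits, the Efron–Stein inequality [2] states that $\operatorname{Var}\Psi\le\sum_{s,j}v_jE(\Psi-\Psi^{sj})^2$, where $\Psi^{sj}$ is the value after flipping $Y_{sj}$. By the proof of (ii),

$$|\Psi-\Psi^{sj}|\le\frac{Cb}S\Big(\mu l_j+\sum_il_i(Y_{si}+q_i')\Big).$$

Since $q_i'\le q_i+\frac2S\sum_sY_{si}$, the inner sum has $L^2$ norm at most $C(1+\sum_il_iq_i)$. Summation over $s$ and $j$ proves (iv). $\square$

**Lemma A.2.** For every fixed set $B$ and stopping time $\sigma\le\nu$, conditionally on the past at $\sigma$,

$$E\sum_{\sigma\le n<\nu}(a_n+b_n)V_B(n)\le CD_B(\sigma).$$

Moreover, w.h.p.

$$\sum_{n<\nu}b_nV(n)\le m\Lambda^{1/4},\qquad\mu_n\ge\mu_k-m^{2/3}\quad(k\le n\le\nu). \tag{10}$$

**Proof.** By Lemma A.1(i) and (ii), the nonnegative process $\sum_B(2q_i-q_i^2)$ has drift at most $-aV_B/2$. This bounds the sum involving $a_n$. The total expected decrease of $D_B$ is at most $D_B(\sigma)$, so the second part of (i) bounds the sum involving $b_n$. Markov's inequality gives the first part of (10).

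The drift of $\mu_n$ is nonnegative. By (iv), its martingale part has total variance at most $CE\sum a_nV(n)=O(m)$. Kolmogorov's inequality gives the second part of (10). $\square$

On the event (10), the time $\nu$ is determined by the budget.

Let $\sigma_j$ be the first $n\le\nu$ with $u_n\ge j\delta$, and $\sigma_j=\infty$ if there is none. The next lemma shows that noise always lifts a noticeable fraction of the bits away from zero.

**Lemma A.3.** Let the bits of $B$ have weights at most $w\in[\omega,1]$. Suppose that $\sigma_j<\infty$ and $d=D_B(\sigma_j)\ge m^{\Omega(1)}$. With conditional probability $1-O(\Lambda^{-2})$:

(a) $D_B(n)\ge de^{-(1+\delta)w\delta}$ for $\sigma_j\le n\le\min(\sigma_{j+1},\nu)$.

(b) If $\sigma_{j+1}<\infty$, then at some time in $[\sigma_j,\sigma_{j+1}]$, at least $d\Lambda^{-4}$ bits of $B$ have $q_i\ge\Lambda^{-4}$.

**Proof.** Put $Q=\sum_Bq_i^2$, and stop as soon as $D_B>2d$. By Lemmas A.1(iv) and A.2, the martingale parts of $D_B$ and $Q$ have total variance $O(d+md^2/F^2)=d^2m^{-\Omega(1)}$. With the stated probability, both stay within $\pm d\Lambda^{-4}$.

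As $D_B$ has nonpositive drift, it then never exceeds $(1+\Lambda^{-4})d$, and no stop occurs. By Lemma A.1(i), it loses at most $(1+o(1))w\delta d$ in the interval considered. This proves (a).

For (b), the Cauchy–Schwarz inequality gives, with sums over $\sigma_j\le n<\sigma_{j+1}$,

$$\sum a_n\ge\frac{(\sum b_n\mu_n)^2}{\sum S_n}\ge\frac{(\delta F/5)^2}N=\Omega(\Lambda^{-2}).$$

The drift of $Q$ is at least $aV_B/2-3bQ$. If $Q\le d\Lambda^{-3}$ held throughout, then $V_B=D_B-Q\ge d/2$, and we would get $Q(\sigma_{j+1})=\Omega(d\Lambda^{-2})$, a contradiction.

So $Q>d\Lambda^{-3}$ at some time. The bits with $q_i<\Lambda^{-4}$ contribute at most $2d\Lambda^{-4}$ to $Q$, and each other bit contributes at most one. $\square$

We now introduce the barrier. Let $L(y)=1/(1+e^{-y})$ and $\ell=5\log\Lambda$. For $w\in[\omega,1]$, a stopping time $\sigma\le\nu$ and $|y_0|\le\ell$, define

$$\beta_n=L\big(\min\{\ell,\ y_0+w(u_n-u_\sigma)\}\big),\qquad K_n=(2+\delta)w^2\sum_{\sigma\le k<n}\frac{S_k}{\mu_k^2}\,\beta_k(1-\beta_k).$$

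The *barrier* $\beta_n$ follows an ACDP trajectory backwards until it comes to rest near one. Its *cost* $K_n$ is a weighted count of function evaluations, and does not otherwise involve the evaporation rates.

**Lemma A.4.** Suppose that at time $\sigma$, at least $J>0$ bits of weight at most $w$ have $q_i\ge\beta_\sigma+\Lambda^{-5}$. With conditional probability $1-O(\Lambda^{-2})$,

$$D(n)\ge J\Lambda^{-C}e^{-K_n}$$

holds for all $n\in[\sigma,\nu]$ at which the right-hand side is at least one.

**Proof.** Fix an integer $p\ge50$ with $2p/(p-3)<2+\delta/2$. Define

$$\Phi_n=\sum_{i:\,w_i\le w}(q_i(n)-\beta_n)_+^p.$$

Then $D(n)\ge\Phi_n$ and $\Phi_\sigma\ge J\Lambda^{-5p}$.

*Step 1: a pointwise inequality.* For $\eta\le x\le1$ and $|\xi|\le1$, consider the remainder

$$r(\xi)=(x+\xi)_+^p-x^p-px^{p-1}\xi.$$

The second derivative of $(\cdot)_+^p$ is nondecreasing, so $r(\xi)/\xi^2$ is nondecreasing. Evaluation at $\xi=-1$ gives $r(\xi)\ge(p-1)x^{p-1}\xi^2$.

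Taylor's formula for $|\xi|\le\eta^2$, and convexity of $r$ for the other $\xi$, give

$$r(\xi)\ge(1-o(1))\tfrac{p(p-1)}2x^{p-2}\min(\xi^2,\eta^4).$$

Averaging these two bounds with weights $1/p$ and $1-1/p$, we obtain

$$(x+\xi)_+^p\ge\varphi_x(\xi):=x^p+px^{p-1}\xi+\tfrac12x^{p-1}\xi^2+\tfrac{p(p-2)}2x^{p-2}\min(\xi^2,\eta^4). \tag{11}$$

The function $\varphi_x$ has Lipschitz constant $O(x^{p-1})$ on $[-1,1]$.

*Step 2: one bit in one iteration.* Write $\bar v=\beta_n(1-\beta_n)$. Let $\iota=1$ if the barrier moves in iteration $n$, and $\iota=0$ otherwise. Its step is determined by the past and is at most $(1+o(1))wb\bar v\iota=o(\eta)$.

Call a bit of weight at most $w$ *high* if $x=q_i-\beta_{n+1}\ge\eta$. The other bits contribute at most $e_0=m(2\eta)^p$ to $\Phi_n$. For a high bit, Lemma A.1(i)–(iii) gives

$$E\varphi_x(\Delta_i)-\tfrac14x^{p-1}av_i-(q_i-\beta_n)^p\ \ge\ x^p\Big[\frac{p(p-3)}2\frac{\tilde av_i}{x^2}-(1+o(1))\frac{pwb(v_i+\iota\bar v)}x\Big]. \tag{12}$$

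The error term of (iii) has been absorbed in the last term, using $x\ge\eta$.

Let $v_*=\min(v_i,\bar v)$. If $\iota=1$, then $|v_i-\bar v|\le2x$. If $\iota=0$, then $q_i\ge\beta_n\ge1/2$, so $v_i=v_*$. In both cases $v_i+\iota\bar v\le2v_*+2x\iota$. The bracket in (12) is therefore at least

$$-3pb\iota+v_*\Big[\frac{p(p-3)}2\frac{\tilde a}{x^2}-(2+o(1))\frac{pwb}x\Big].$$

If $\tilde a=\eta^5=F^{-1/2}$, the last bracket is nonnegative, because $b\le4/F$. If $\tilde a=a$, we minimize it over $1/x$ and use $b^2/a=S/\mu^2$. It is then at least $-(2+\delta/2)w^2S/\mu^2$.

The bracket in (12) is also at least $-Cb/\eta=-o(1)$. Combining the two bounds, we get

$$E\varphi_x(\Delta_i)\ge e^{-k_n}(q_i-\beta_n)^p+\tfrac14x^{p-1}av_i,\qquad k_n=\min\Big\{1,\ 4pb\iota+(2+\delta)\frac{w^2S\bar v}{\mu^2}\Big\}.$$

The barrier moves only during a clock interval of length $O(\log\Lambda)$. Hence

$$\sum_{\sigma\le j<n}k_j\le K_n+O(\log\Lambda). \tag{13}$$

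*Step 3: concentration.* Let $\Psi=\sum\varphi_{x_i}(\Delta_i)$ and $G=\frac14a\sum x_i^{p-1}v_i$, both summed over the high bits. Note that $\sum x_i^{p-1}\le\Phi_n/\eta$. By (11), Step 2 and Lemma A.1(iv),

$$\Phi_{n+1}\ge\Psi,\qquad E\Psi\ge e^{-k_n}(\Phi_n-e_0)+G,\qquad\operatorname{Var}\Psi\le CG+CaVF^{-9/5}(1+\Phi_n)^2.$$

Put $\Gamma_n=\Lambda^2\exp(\sum_{\sigma\le j<n}k_j)/\Phi_\sigma$ and $P_n=\Gamma_n\Phi_n$, so that $P_\sigma=\Lambda^2$. Stop at the first $n$ with $n=\nu$, $P_n\le1$ or $\Gamma_{n+1}>1/\Lambda$.

Before this time, let $\hat P=P_n+\Gamma_{n+1}G$ and $M=\Gamma_{n+1}(\Psi-E\Psi)$. Then

$$P_{n+1}\ge\hat P+M-e_0,\qquad EM^2\le\Gamma_{n+1}G+CaVF^{-9/5}(1+P_n)^2.$$

The function $\psi(x)=1/(1+x)$ is decreasing and 1-Lipschitz on $[0,\infty)$. It satisfies

$$\psi((\hat P+M)_+)\le\psi(\hat P)+\frac{M^2-M}{(1+\hat P)^2},\qquad\psi(\hat P)\le\psi(P_n)-\frac{\Gamma_{n+1}G}{(1+\hat P)^2}.$$

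Consequently,

$$E\psi(P_{n+1})\le\psi(P_n)+e_0+CaVF^{-9/5}.$$

By Lemma A.2, the expectation of $\psi(P_n)$ at the stop is at most $\Lambda^{-2}+Ne_0+CmF^{-9/5}=O(\Lambda^{-2})$. So the probability that $P_n\le1$ at the stop is $O(\Lambda^{-2})$. Outside this event, $\Phi_n>1/\Gamma_n$ whenever $1/\Gamma_n\ge\Lambda$. The assertion follows from (13). $\square$

We shall use many barriers at once. Take $O(\Lambda)$ barriers $\beta^{(j)}$ with common $w$ and common initial value $\beta^\circ=L(y_0)$, started at times $\pi_j\in[\sigma_j,\sigma_{j+1}]$ for distinct $j$. For every $n$,

$$\sum_{j:\,\pi_j\le n}\beta_n^{(j)}(1-\beta_n^{(j)})\le\frac{e^{4\delta}(1-\beta^\circ)}{w\delta}+O(\Lambda^{-4}). \tag{14}$$

Indeed, a barrier at rest contributes at most $\Lambda^{-5}$. A moving one contributes $L'(y_j)$, where $y_j=y_0+w(u_n-u_{\pi_j})\ge y_0$.

The intervals $\{y_0+w(u_n-s):j\delta\le s<(j+1)\delta\}$ are disjoint, have length $w\delta$, and lie within $2\delta$ of the respective $y_j$. Since $\log L'$ is 1-Lipschitz, the moving barriers together contribute at most

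$$\frac{e^{2\delta}}{w\delta}\int_{y_0-2\delta}^\infty L'(y)\,dy\le\frac{e^{4\delta}(1-\beta^\circ)}{w\delta}.$$

### A.3 The Lower Bounds

**Proof of Theorem 5.1.** Divide the bits into $O(1)$ classes according to the weight intervals $(w/(1+\delta),w]$, where $w=(1+\delta)^{-k}\ge\omega$. By the definition of $U$, some class $B$, with upper endpoint $w$, satisfies $|B|e^{-wU/(1+\delta)}=\Omega(\epsilon m)$. Hence

$$|B|\ge\epsilon m\,e^{(1-\delta)wU}.$$

Put $d^*=\epsilon m\,e^{\delta wU}$. By (4) and Proposition 3.1,

$$d^*/(\epsilon m)\to\infty,\qquad m^{\Omega(1)}\le d^*\le me^{-\Lambda/2}.$$

It suffices to show that w.h.p.

$$D(n)\ge d^*\quad\text{for all }n\le\nu. \tag{15}$$

Indeed, (15) implies $F-\mu_n\ge\omega d^*>\epsilon W$. Also, an ant constructed from a vector with $D\ge d^*$ has fewer than $d^*/2$ wrong bits with probability at most $e^{-d^*/8}$, by Chernoff's bound. As $Ne^{-d^*/8}\to0$ and $\omega d^*/2>\epsilon W$, we get $R>N$ w.h.p.

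*Step 1: the barriers.* Define

$$U_j=(1-4\delta)U-j\delta,\qquad d_j=\tfrac12|B|\,e^{-(1+\delta)w\delta j}.$$

Let $j_0=\lceil U\rceil$, and let $j_1$ be the largest index with $U_{j_1}\ge0$. For $j\le j_1+1$,

$$d_j\ge\tfrac12d^*\exp(wU_j+\delta wU)\ge d^*. \tag{16}$$

Put $\theta=\delta\omega/2$. For each $j\le j_1$, we start two barriers, provided the following times exist.

- The first starts at the first time in $[\sigma_j,\sigma_{j+1}]$ at which at least $d_j\Lambda^{-4}$ bits of $B$ have $q_i\ge\Lambda^{-4}$. It has parameter $w$ and initial value $L(-\ell)\le\Lambda^{-5}$.
- The second starts at the first time in $[\sigma_j,\sigma_{j+1})$ at which at least $\theta m/2$ bits have $q_i\ge1-\Lambda^{-1/4}$. It has parameter $1$ and initial value $1-2\Lambda^{-1/4}$.

There are $O(\Lambda)$ indices $j$. So w.h.p. (10) holds, Lemma A.3 holds successively for $j=0,\dots,j_1$, and Lemma A.4 holds for all these barriers. The rest of the argument is deterministic on this event.

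Suppose that $D(n^*)<d^*$ for some $n^*\le\nu$. Lemma A.3(a) gives, by induction, $D_B(n)\ge d_j$ for $n\le\min(\sigma_j,\nu)$ and $j\le j_1+1$. By (16), $\sigma_{j_1+1}<n^*$. By Lemma A.3(b), all barriers of the first kind are started.

*Step 2: the fitness is close to $F$.* We claim that

$$\mu_n\ge(1-\delta)F\quad\text{for }\sigma_{j_0}\le n\le\nu. \tag{17}$$

Otherwise, (10) gives $D(k)\ge F-\mu_k\ge\theta m$ for all $k\le\sigma_{j_0}$. Also by (10), all but $O(\Lambda^{3/4})$ of the intervals $[\sigma_j,\sigma_{j+1})$, $j<j_0$, contain a time with $V\le m\Lambda^{-1/2}$.

At such a time, the bits with $q_i<1-\Lambda^{-1/4}$ contribute at most $m\Lambda^{-1/4}$ to $D$. So at least $\theta m/2$ bits have $q_i\ge1-\Lambda^{-1/4}$. Thus $\Omega(\Lambda)$ barriers of the second kind are started.

By (14), their total cost at time $n^*$ is $O(NF^{-2}\Lambda^{-1/4})=O(\Lambda^{7/4})$. One of them therefore has cost $O(\Lambda^{3/4})$. Lemma A.4 yields $D(n^*)\ge me^{-o(\Lambda)}>d^*$, a contradiction.

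*Step 3: counting the evaluations.* For $j_0\le j\le j_1$, the $j$th barrier of the first kind has cost $K^{(j)}_{n^*}\ge wU_j$. Otherwise, Lemma A.4 and (16) would give $D(n^*)\ge d^*$.

We sum these inequalities, using (14), (17) and $U_{j_0}\ge(1-6\delta)U$:

$$\frac{w(1-6\delta)^2U^2}{2\delta}\le\sum_{j=j_0}^{j_1}wU_j\le\sum_{j=j_0}^{j_1}K_{n^*}^{(j)}\le\frac{(2+\delta)w^2N}{(1-\delta)^2F^2}\cdot\frac{e^{4\delta}+o(1)}{w\delta}.$$

Hence $N\ge(1-O(\delta))F^2U^2/4\ge(1-O(\delta))T^2/4$. If $\delta$ is small in terms of $\kappa$, this contradicts the hypothesis and proves (15). $\square$

**Proof of Theorem 5.2.** We use the preceding proof through Step 2, again assuming $D(n^*)<d^*$. We add one barrier with parameter $w$, started at time zero from $1/2-\Lambda^{-5}$. For this barrier, Lemma A.4 with $J=|B|$ gives

$$K_{n^*}\ge\log(|B|/d^*)-O(\log\Lambda)\ge(1-3\delta)wU. \tag{18}$$

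The value $z_n$ is a convex combination of $z_0=F$, with weight $(1-\rho)^n$, and of earlier clipped fitness values. By (10),

$$F/3\le z_n\le(1-\rho)^nF+\mu_n+2m^{2/3}.$$

Together with the definition of $b_n$, this implies

$$b_n\le\frac{3\rho}F,\qquad\frac1{\mu_n^2}\le\frac{b_n}\rho\Big(\frac{1+o(1)}{\mu_0}+\frac{C(1-\rho)^n}F\Big).$$

While the barrier moves, the terms $wb_n\beta_n(1-\beta_n)$ sum to at most $1/2+o(1)$, since the barrier travels a distance of at most $1/2+o(1)$. Moreover, $\sum_nb_n(1-\rho)^n\le3/F$. The barrier at rest incurs a cost $O(NF^{-2}\Lambda^{-5})=o(1)$. Therefore

$$K_{n^*}\le(1+\delta)\frac{wS}{\rho\mu_0}+o(1).$$

By (18), $S/\rho\ge(1-O(\delta))\mu_0U$.

By (17), all clipped fitness values from $\sigma_{j_0}$ on are at least $(1-2\delta)F$. During the next $\lceil\rho^{-1}\log(1/\delta)\rceil$ iterations, the clock advances by only $o(1)$. Afterwards $z_n\ge(1-3\delta)F$, and so $b_n\le(1+O(\delta))\rho/F$.

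Between $\sigma_{j_0}$ and $\sigma_{j_1+1}$, the clock advances by at least $(1-6\delta)U$. This takes at least $(1-O(\delta))FU/\rho$ iterations of $S$ evaluations each. Consequently,

$$N\ge(1-O(\delta))\,\mu_0FU^2\ge(1-O(\delta))\Big(1-\frac W{2F}\Big)T^2.$$

For small $\delta$, this contradicts the hypothesis. Thus (15) holds w.h.p., and the conclusions follow as before. $\square$
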